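\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\P{{\mathbb P}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Learning Dynamic Choices via Pessimism: A Short Proof by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline Reinforcement Learning with Human Feedback (RLHF) under the Dynamic Discrete Choice (DDC) model, where the learner sees human choices but no rewards. Li, Yang and Wang (2023) introduced the DCPPO algorithm for this problem. For linear models they bounded its pointwise reward error and, under single-policy coverage, its suboptimality. We give a short, self-contained proof of both bounds, for the same algorithm and with no added assumption. Once the design is conditioned on, the error of each stage is controlled by the projection of a bounded noise vector onto a subspace of dimension at most $d$. One elementary estimate for such projections replaces the Hellinger, bracketing, Bernstein and self-normalized martingale arguments of the original proof. It also gives more: the factor $|\Acal|e^H$ in the confidence width multiplies $\sqrt d$ instead of $d$.
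\end{abstract}

\section{Introduction}
\textit{Reinforcement Learning with Human Feedback} (RLHF) asks for a good policy when the data record what people chose but not what they gained. The learner must infer a reward from the choices and then plan with it, although that reward is reliable only where data are available.

The \textit{Dynamic Discrete Choice} (DDC) model \citep{rust,hotz} links choices to rewards by letting the human sample from the softmax of an action value function. For this model, \citet{li} proposed Dynamic-Choice-Pessimistic-Policy-Optimization (DCPPO). It fits the action values by maximum likelihood, extracts a reward by ridge regression, and runs pessimistic value iteration. Their central guarantee concerns linear models and has two parts: a reward bound (their Theorem 3.5, which they call their main result) and the suboptimality bound built on it (their Theorem 4.3).

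Their proof has three layers. (i) The likelihood step proves a population Hellinger bound by bracketing, transfers it to the sample by Bernstein's inequality, and converts probabilities back into values. (ii) The regression step uses a matrix Cauchy--Schwarz inequality and the self-normalized martingale bound of \citet{abbasi}. (iii) The planning step imports a uniform self-normalized bound and a suboptimality theorem from \citet{jin21}. We know of no other proof of these results, which leads to our question:
\begin{center}
\textit{Can one elementary estimate control the randomness in all three stages of DCPPO?}
\end{center}

\paragraph{Our Results.}
It can. The estimate is Lemma~\ref{lem:proj}: a fixed rank-$d$ projection of independent, centered, bounded noise has length $\Ocal(\sqrt{d+\log(1/\delta)})$ with probability $1-\delta$. We use it as follows. (i) Given the observed states, Taylor's formula bounds the error of the fitted values \emph{at those states} by a projection of the choice noise. No population quantity or entropy bound is needed. (ii) Given the observed state-action pairs, ridge regression sees only a projection of its residual. Errors from the first stage therefore pass through without amplification, and no martingale is needed. (iii) The planner's value function depends on the data, so we round its parameters to a grid and apply the same lemma. For a large penalty the required inequality is trivial. This lets us use one grid for all penalties and removes the usual circular dependence between the penalty and the covering number.

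The only result quoted without proof, beyond calculus and linear algebra, is Hoeffding's lemma. Theorems~\ref{thm:reward} and~\ref{thm:main} imply the theorems with the same numbers in \citet{li}, including the low-rank case. They also permit a smaller penalty, which improves the suboptimality bound from $\wt\Ocal(|\Acal|e^Hd^{3/2}H^2n^{-1/2})$ to $\wt\Ocal((|\Acal|e^Hd+d^{3/2})H^2n^{-1/2})$. We do not treat that paper's kernel extension, and we bypass its intermediate likelihood theorem for general model classes.

\subsection{Related Work}
\paragraph{Reinforcement Learning with Human Feedback.}
\citet{shah} and \citet{zhu} analyze maximum likelihood for comparison models by combining the curvature of the log-likelihood with a tail bound for the score. Our first step uses their method. We apply it to the centered logits of the sample, which controls all actions at once at the cost of a single factor $|\Acal|e^H$. The tail bound is a coarse form of the inequality of \citet{hsu}, and we use their Gaussian averaging proof.

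\paragraph{Dynamic Discrete Choice Model.}
Recovering values from estimated choice probabilities goes back to \citet{hotz}. Work after DCPPO includes the empirical risk minimization method of \citet{kang}, the reduction to classification and regression of \citet{laan}, and the fast rates for linear rewards of \citet{schlag}. These papers study other estimators.

\paragraph{Offline Reinforcement Learning and Pessimism.}
Discretizing value functions through a vector and a matrix parameter is due to \citet{jin20}, and our grid is a stripped-down version of their cover. The passage from uncertainty quantifiers and coverage to suboptimality is due to \citet{jin21}; we include a direct proof. The observation that least squares does not amplify errors in the responses appears in \citet{zanette}; see also \citet[Lemma G.1]{tkachuk}. These tools are thus known. Our contribution is to show that their most elementary forms suffice for the whole analysis of DCPPO.

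\subsection{Notations and Preliminaries}
Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $[x]_0^b=\min\{\max\{x,0\},b\}$.

The MDP has state space $\Scal$, finite action set $\Acal$, horizon $H$, transition kernels $P_h$, rewards $r_h(s,a)\in[0,1]$ and a fixed initial state $s_1$. Put $\P_hV(s,a)=\E[V(s_{h+1})\mid s_h=s,a_h=a]$. A policy $\pi$ has value $V_1^\pi=\E_\pi\sum_{h=1}^Hr_h(s_h,a_h)$, and $\SubOpt(\pi)=V_1^{\pi^*}-V_1^\pi$ for an optimal policy $\pi^*$. All value functions with index $H+1$ are zero.

For $q\in\R^\Acal$ define
\[
\psi(q)=\log\sum_{a}e^{q(a)},\qquad p_q=\nabla\psi(q)=\big(e^{q(a)-\psi(q)}\big)_{a\in\Acal},\qquad g(q)=p_q\cdot q.
\]
With $d$ the feature dimension and $\delta\in(0,1)$ the failure probability, set
\[
\kappa=|\Acal|e^H,\qquad L=\sqrt{d+\log(6H/\delta)}.
\]
Note that $p_q(a)\ge1/\kappa$ whenever $q\in[0,H]^\Acal$.

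\section{Problem Formulation}
We work in the model of \citet{li}. The human has a known discount factor $\gamma\in[0,1]$. The human's values $Q_h,V_h$ and policy $\pi_b$ are defined backward in $h$ by
\begin{equation}\label{eq:bellman}
Q_h=r_h+\gamma\,\P_hV_{h+1},\qquad \pi_{b,h}(\cdot\mid s)=p_{Q_h(s,\cdot)},\qquad V_h(s)=g\big(Q_h(s,\cdot)\big).
\end{equation}
The learner receives $n$ independent trajectories $(s_h^i,a_h^i)_{h\in[H]}$, $i\in[n]$, of $\pi_b$, without rewards. It must output a policy of small suboptimality.

\section{Reward Learning from Human Dynamic Choices}
This section treats the first two stages of DCPPO. Let $\phi:\Scal\times\Acal\to\R^d$ be a known feature map. Let $\Phi_h\in\R^{n\times d}$ have rows $\phi(s_h^i,a_h^i)^\top$, and put $\Lambda_h=\Phi_h^\top\Phi_h$.

\begin{assumption}[\textbf{Linear Model Class}]\label{ass:class}
The class $\Mcal_h=\{\phi\cdot\theta:\theta\in\Theta\}$, with $\Theta\subseteq\R^d$, consists of functions with values in $[0,H]$ and contains $r_h$ and $Q_h$.
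\end{assumption}

\begin{algorithm}[H]
\caption{DCPPO \citep{li}: Reward Learning in the Linear Model}\label{alg:reward}
\begin{algorithmic}[1]
\REQUIRE The trajectories and a parameter $\lambda>0$.
\FOR{$h=H,\dots,1$}
\STATE Let $\wh Q_h$ maximize $\sum_{i=1}^n\big\{Q(s_h^i,a_h^i)-\psi(Q(s_h^i,\cdot))\big\}$ over $Q\in\Mcal_h$, and let $\wh V_h(s)=g(\wh Q_h(s,\cdot))$.
\STATE Form the responses $y_h=\big(\wh Q_h(s_h^i,a_h^i)-\gamma\wh V_{h+1}(s_{h+1}^i)\big)_{i\in[n]}$.
\STATE Let $\wh w_h=(\Lambda_h+\lambda I)^{-1}\Phi_h^\top y_h$ and $\wh r_h=\phi\cdot\wh w_h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{First Step: Recovering Human Values on the Sample}
Choices reveal only differences between action values, so a normalization is required.

\begin{assumption}[\textbf{Model Identification}]\label{ass:id}
Some action $a_0$ satisfies $Q(s,a_0)=0$ for all $s$, all $h$ and all $Q\in\Mcal_h$.
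\end{assumption}

\begin{theorem}[\textbf{Value Recovery on the Sample}]\label{thm:value}
Under Assumptions~\ref{ass:class} and~\ref{ass:id}, with probability at least $1-\delta/6$, for every $h\in[H]$,
\[
\bigg(\sum_{i=1}^n\big\|(\wh Q_h-Q_h)(s_h^i,\cdot)\big\|_\infty^2\bigg)^{1/2}\le4\kappa L,\qquad
\bigg(\sum_{i=1}^n\big|(\wh V_h-V_h)(s_h^i)\big|^2\bigg)^{1/2}\le8H\kappa L.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:value}.
\end{proof}

\subsection{Second Step: Reward Learning by Ridge Regression}
The regression evaluates $\wh Q_h$ and $\wh V_{h+1}$ only at observed states, so Theorem~\ref{thm:value} is all that it needs from the first stage.

\begin{assumption}[\textbf{Regularity}]\label{ass:reg}
We have $\|\phi(s,a)\|\le1$ for all $(s,a)$, and $r_h=\phi\cdot w_h$ with $\|w_h\|\le\sqrt d$.
\end{assumption}
\citet{li} also bound the radius and the covering number of $\Theta$. Neither bound is used here.

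\begin{theorem}[\textbf{Reward Estimation}]\label{thm:reward}
Under Assumptions~\ref{ass:class}, \ref{ass:id} and~\ref{ass:reg}, with probability at least $1-\delta/3$, for all $h$, all $(s,a)$ and all $\lambda>0$,
\begin{equation}\label{eq:reward}
|\wh r_h(s,a)-r_h(s,a)|\le\|\phi(s,a)\|_{(\Lambda_h+\lambda I)^{-1}}\Big(\sqrt{\lambda d}+13H\kappa L\min\big\{1,\sqrt{n/\lambda}\big\}\Big).
\end{equation}
On the same event, with $\log_+=\max\{\log,0\}$,
\begin{equation}\label{eq:reward2}
|\wh r_h(s,a)-r_h(s,a)|\le\|\phi(s,a)\|_{(\Lambda_h+\lambda I)^{-1}}\Big(7\sqrt{\lambda d}+30He^H|\Acal|\sqrt{d\log_+\big(nH/(\lambda\delta)\big)}\Big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:reward}.
\end{proof}
Inequality \eqref{eq:reward2} is the reward bound of \citet{li}, with $\sqrt d$ in place of their $(1+\gamma)d$ in the second term.

\section{Policy Learning via Pessimistic Value Iteration}
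The last stage plans with the learned reward and subtracts the penalty
\[
\Gamma_h(s,a)=\beta\,\|\phi(s,a)\|_{(\Lambda_h+\lambda I)^{-1}}.
\]

\begin{algorithm}[H]
\caption{DCPPO \citep{li}: Pessimistic Value Iteration in the Linear Model}\label{alg:plan}
\begin{algorithmic}[1]
\REQUIRE The same trajectories, the rewards $\wh r_h$ of Algorithm~\ref{alg:reward}, and parameters $\lambda,\beta>0$.
\FOR{$h=H,\dots,1$}
\STATE Let $\wt u_h=(\Lambda_h+\lambda I)^{-1}\Phi_h^\top\big(\wt V_{h+1}(s_{h+1}^i)\big)_{i\in[n]}$.
\STATE Let $\wt Q_h=\big[\wh r_h+\phi\cdot\wt u_h-\Gamma_h\big]_0^{H-h+1}$.
\STATE Let $\wt\pi_h$ be greedy for $\wt Q_h$, and let $\wt V_h(s)=\max_a\wt Q_h(s,a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The penalties are called \textit{uncertainty quantifiers} if
\begin{equation}\label{eq:uq}
\big|(\wh r_h+\phi\cdot\wt u_h)-(r_h+\P_h\wt V_{h+1})\big|\le\Gamma_h\quad\text{on }\Scal\times\Acal,\text{ for every }h\in[H].
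\end{equation}

\subsection{Suboptimality Gap of the Pessimistic Policy}
The two remaining assumptions are also those of \citet{li}.

\begin{assumption}[\textbf{Linear MDP}]\label{ass:lin}
For each $h$ and each $V:\Scal\to[0,H-h]$, we have $\P_hV=\phi\cdot u$ for some $u$ with $\|u\|\le(H-h+1)\sqrt d$.
\end{assumption}

\begin{assumption}[\textbf{Single-Policy Coverage}]\label{ass:cov}
Let $\Sigma_h^*=\E_{\pi^*}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. For a constant $c^\dagger>0$, the event that $\Lambda_h\succeq c^\dagger n\Sigma_h^*$ for all $h$ has probability at least $1-\delta/2$.
\end{assumption}

\begin{theorem}[\textbf{Suboptimality Gap}]\label{thm:main}
Let Assumptions~\ref{ass:class}, \ref{ass:id}, \ref{ass:reg}, \ref{ass:lin} and~\ref{ass:cov} hold. Suppose that $\Sigma_h=\E_{\pi_b}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$ has rank at most $k$ for every $h$; one may always take $k=d$. Fix $\lambda=1$ and any
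\[
\beta\ge\beta_0:=30H\kappa L+8Hd\sqrt{\log(5n)}.
\]
Then, with probability at least $1-\delta$, (i) the $\Gamma_h$ are uncertainty quantifiers, and (ii)
\[
\SubOpt(\wt\pi)\le2\beta H\sqrt{k/(c^\dagger n)}.
\]
In particular, for $nH/\delta\ge2$ and any constant $C\ge100$, the choice $\beta=CHe^H|\Acal|d\sqrt{\log(nH/\delta)}$ is allowed and gives
\begin{equation}\label{eq:orig}
\SubOpt(\wt\pi)\le\frac{2C}{\sqrt{c^\dagger}}\,|\Acal|\,k^{1/2}dH^2e^Hn^{-1/2}\sqrt{\log(nH/\delta)}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}
This last choice of $\beta$ is the one made by \citet{li}, and \eqref{eq:orig} gives both their general bound and their low-rank bound. The condition $nH/\delta\ge2$ only keeps the logarithm away from zero. It is automatic unless $n=H=1$.

\paragraph{Remark.}
\citet{li} enforce Assumption~\ref{ass:id} by setting $\phi(s,a_0)=0$. Taken literally, this conflicts with Assumption~\ref{ass:lin} when $H\ge2$, since $V\equiv1$ would give $1=\phi(s,a_0)\cdot u=0$. We therefore keep only Assumption~\ref{ass:id}, which is weaker and causes no conflict. For an example, take any MDP satisfying Assumptions~\ref{ass:reg} and~\ref{ass:lin}, and add an exit action $a_0$ leading to a new absorbing state. Give all new state-action pairs zero reward and, as their feature, the unit vector of one new coordinate. Then let $\Mcal_h$ consist of the $[0,H]$-valued linear functions that ignore this coordinate. Our proof also covers the reading in which $\phi(s,a_0)=0$ and $a_0$ ends the episode, because Assumption~\ref{ass:lin} is used only for $\wt V_{h+1}$, which vanishes at a terminal state with zero features.

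\section{Conclusion}
The linear guarantees for DCPPO follow from one projection estimate, together with Taylor's formula, the ridge identity and rounding. The shorter argument needs no entropy condition on the model class and saves a factor $\sqrt d$ in the reward bound. The factor $|\Acal|e^H$ enters at a single place, the curvature bound \eqref{eq:curv}. We make no claim that it is optimal.

\appendix

\section{Proof for Theorem \ref{thm:value}}\label{app:value}
Fix $h$ and condition on the states $(s_h^i)_{i\in[n]}$. The actions $a_h^i$ are then independent with laws $p_{q_i}$, where $q_i=Q_h(s_h^i,\cdot)$. With $\mathbf e_a$ the standard basis of $\R^\Acal$, put
\[
\zeta_i=\mathbf e_{a_h^i}-p_{q_i},\qquad x_i=\wh Q_h(s_h^i,\cdot)-q_i,
\]
and let $\bar x_i$ be $x_i$ with the average of its coordinates subtracted from each coordinate. Stack these vectors into $\zeta,\bar x\in\R^{n|\Acal|}$. Since $\wh Q_h-Q_h$ is linear in $\phi$, the vector $\bar x$ lies in a subspace of dimension at most $d$ that is determined by the states alone. Let $\Pi$ be the orthogonal projection onto it. Lemma~\ref{lem:proj} with $D=\sqrt2$ gives $\|\Pi\zeta\|\le\sqrt2L$, except with probability $\delta/(6H)$.

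For every $q\in[0,H]^\Acal$,
\begin{equation}\label{eq:curv}
x_i^\top\nabla^2\psi(q)\,x_i=\sum_ap_q(a)\big(x_i(a)-p_q\cdot x_i\big)^2\ge\frac1\kappa\min_{c\in\R}\sum_a\big(x_i(a)-c\big)^2=\frac{\|\bar x_i\|^2}{\kappa}.
\end{equation}
The segment from $q_i$ to $q_i+x_i$ stays in $[0,H]^\Acal$, and the likelihood of $\wh Q_h$ is at least that of $Q_h$. By Taylor's formula,
\[
0\le\sum_{i=1}^n\big\{x_i(a_h^i)-\psi(q_i+x_i)+\psi(q_i)\big\}\le\sum_{i=1}^n\zeta_i\cdot x_i-\frac{\|\bar x\|^2}{2\kappa}.
\]
The coordinates of each $\zeta_i$ sum to zero, so $\sum_i\zeta_i\cdot x_i=\zeta\cdot\bar x\le\|\Pi\zeta\|\,\|\bar x\|$. Hence $\|\bar x\|\le2\kappa\|\Pi\zeta\|\le2\sqrt2\kappa L$. Since $x_i(a_0)=0$, we have $|x_i(a)|=|\bar x_i(a)-\bar x_i(a_0)|\le\sqrt2\|\bar x_i\|$, and the first bound follows.

Next, $\partial g/\partial q(a)=p_q(a)\big(1+q(a)-g(q)\big)$, so $\|\nabla g\|_1\le1+H\le2H$ on $[0,H]^\Acal$. Thus $|(\wh V_h-V_h)(s_h^i)|\le2H\|x_i\|_\infty$, which gives the second bound. A union bound over $h$ finishes the proof. \qed

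\section{Proof for Theorem \ref{thm:reward}}\label{app:reward}
Let $\Pi_h$ be the orthogonal projection onto the column space of $\Phi_h$. For $V:\Scal\to[0,H]$ define the transition noise
\[
\eta_h(V)=\big(V(s_{h+1}^i)-\P_hV(s_h^i,a_h^i)\big)_{i\in[n]}.
\]
Given $(s_h^i,a_h^i)_{i\in[n]}$, the projection $\Pi_h$ is fixed and the next states are independent. For each nonrandom $V$, Lemma~\ref{lem:proj} with $D=H$ therefore gives
\begin{equation}\label{eq:noise}
\|\Pi_h\eta_h(V)\|\le H\sqrt{d+\log(1/\varepsilon)}\quad\text{with probability at least }1-\varepsilon.
\end{equation}
Apply this for each $h$ with $V=V_{h+1}$ and $\varepsilon=\delta/(6H)$, and intersect with the event of Theorem~\ref{thm:value}. The resulting event has probability at least $1-\delta/3$ and does not depend on $\lambda$. By \eqref{eq:bellman}, the $i$th entry of $y_h-\Phi_hw_h$ equals
\[
(\wh Q_h-Q_h)(s_h^i,a_h^i)-\gamma(\wh V_{h+1}-V_{h+1})(s_{h+1}^i)-\gamma\,\eta_h(V_{h+1})_i.
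\]
Projections do not increase length, so on this event
\[
\|\Pi_h(y_h-\Phi_hw_h)\|\le4\kappa L+8\gamma H\kappa L+\gamma HL\le13H\kappa L.
\]
Lemma~\ref{lem:ridge} now gives \eqref{eq:reward}.

The form \eqref{eq:reward2} is needed only for comparison with \citet{li}. Put $\ell=\log(nH/(\lambda\delta))$ and $\tau=\min\{1,n/\lambda\}$. If $\ell\ge1$, then $\tau\log(H/\delta)=\tau\log(\tau H/\delta)+\tau\log(1/\tau)\le\ell+1$. So $\tau L^2\le5d\ell$, and \eqref{eq:reward} implies \eqref{eq:reward2}. If $\ell<1$, then $nH<e\lambda$. Using $\|y_h-\Phi_hw_h\|\le2H\sqrt n$ in Lemma~\ref{lem:ridge} gives the factor $\sqrt{\lambda d}+2Hn/\sqrt\lambda\le7\sqrt{\lambda d}$. \qed

\section{Proof for Theorem \ref{thm:main}}\label{app:main}
Step (1) shows that the penalties are uncertainty quantifiers. Step (2) deduces the suboptimality bound.

\paragraph{Step (1).}
We claim that, with probability at least $1-\delta/6$,
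\begin{equation}\label{eq:claim}
\|\Pi_h\eta_h(\wt V_{h+1})\|\le\beta/2\quad\text{for every }h\in[H].
\end{equation}
The left side is zero for $h=H$ and never exceeds $H\sqrt n$. We may therefore assume $h<H$ and $\beta\le2H\sqrt n$. For $v\in\R^d$ and $B\in\R^{d\times d}$ let
\[
F_{v,B}(s)=\max_a\big[\phi(s,a)\cdot v-\|B\phi(s,a)\|\big]_0^{H-h}.
\]
Then $\wt V_{h+1}=F_{v,B}$ for $v=\wh w_{h+1}+\wt u_{h+1}$ and $B=\beta(\Lambda_{h+1}+I)^{-1/2}$. All entries of this pair have absolute value at most $2H\sqrt n$. For $B$, this holds because its operator norm is at most $\beta$. The vector $v$ is a ridge estimate with responses in $[-H,2H]$, so its bound follows from Lemma~\ref{lem:ridge} with $w=0$ and $z$ a coordinate vector.

Round every entry of $(v,B)$ to the nearest multiple of $H/\sqrt n$. The result $(v',B')$ lies in a nonrandom grid of $N=(4n+1)^{d+d^2}\le(5n)^{2d^2}$ points. Maxima and truncations are $1$-Lipschitz, so
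\[
\|F_{v,B}-F_{v',B'}\|_\infty\le\|v-v'\|+\|B-B'\|_{\mathrm F}\le dH/\sqrt n,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Rounding thus moves $\eta_h(F_{v,B})$ by at most $2dH$. Apply \eqref{eq:noise} at every grid point with $\varepsilon=\delta/(6HN)$. Except with probability $\delta/(6H)$,
\[
\|\Pi_h\eta_h(\wt V_{h+1})\|\le H\sqrt{L^2+2d^2\log(5n)}+2dH\le HL+4Hd\sqrt{\log(5n)}\le\beta/2.
\]
A union bound over $h$ proves \eqref{eq:claim}.

By Assumption~\ref{ass:lin}, $\P_h\wt V_{h+1}=\phi\cdot u_h$ with $\|u_h\|\le H\sqrt d$. The regression defining $\wt u_h$ has residual $\eta_h(\wt V_{h+1})$ at $u_h$. By \eqref{eq:reward}, Lemma~\ref{lem:ridge} and \eqref{eq:claim}, the left side of \eqref{eq:uq} is at most
\[
\big(\sqrt d+13H\kappa L+H\sqrt d+\beta/2\big)\|\phi\|_{(\Lambda_h+I)^{-1}}\le\big(15H\kappa L+\beta/2\big)\|\phi\|_{(\Lambda_h+I)^{-1}}\le\Gamma_h.
\]
So (i) holds with probability at least $1-\delta/3-\delta/6=1-\delta/2$.

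\paragraph{Step (2).}
With probability at least $1-\delta$, both \eqref{eq:uq} and the coverage event hold. Almost surely the sampled features at step $h$ are orthogonal to $\ker\Sigma_h$, so also $\rank\Lambda_h\le k$. Fix such a dataset.

The function $T_h=r_h+\P_h\wt V_{h+1}$ takes values in $[0,H-h+1]$. By \eqref{eq:uq}, the quantity truncated in Algorithm~\ref{alg:plan} lies between $T_h-2\Gamma_h$ and $T_h$, and truncation can only move it toward $T_h$. Hence
\[
r_h+\P_h\wt V_{h+1}-2\Gamma_h\le\wt Q_h\le r_h+\P_h\wt V_{h+1}.
\]
Along $\wt\pi$ we have $\wt V_h(s_h)=\wt Q_h(s_h,a_h)$, and along $\pi^*$ we have $\wt V_h(s_h)\ge\wt Q_h(s_h,a_h)$. Take expectations of the upper bound under $\wt\pi$ and of the lower bound under $\pi^*$, and sum over $h$. The sums telescope to
\[
V_1^{\pi^*}-2\sum_{h=1}^H\E_{\pi^*}\Gamma_h(s_h,a_h)\le\wt V_1(s_1)\le V_1^{\wt\pi}.
\]
By Jensen's inequality and coverage,
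\[
\big(\E_{\pi^*}\Gamma_h(s_h,a_h)\big)^2\le\beta^2\Tr\big((\Lambda_h+I)^{-1}\Sigma_h^*\big)\le\frac{\beta^2}{c^\dagger n}\Tr\big((\Lambda_h+I)^{-1}\Lambda_h\big)\le\frac{\beta^2k}{c^\dagger n}.
\]
The last two displays prove (ii).

Finally, if $nH/\delta\ge2$, then $L^2\le6d\log(nH/\delta)$ and $\log(5n)\le4\log(nH/\delta)$. Hence $\beta_0\le100H\kappa d\sqrt{\log(nH/\delta)}$, which gives \eqref{eq:orig}. \qed

\section{Auxiliary Lemmas}
The first lemma is the only concentration inequality used above. Its proof follows \citet{hsu} and uses Hoeffding's lemma \citep{hoeffding}: a mean-zero random variable $Y$ with values in an interval of length $b$ satisfies $\E e^Y\le e^{b^2/8}$.

\begin{lemma}[Projected Noise]\label{lem:proj}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^m$, each with values in a set of diameter at most $D$. Let $\zeta=(X_i-\E X_i)_{i\in[n]}\in\R^{nm}$, and let $\Pi$ be a nonrandom orthogonal projection of rank at most $d$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
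\[
\|\Pi\zeta\|\le D\sqrt{d+\log(1/\varepsilon)}.
\]
\end{lemma}
\begin{proof}
Rescale so that $D=1$. Hoeffding's lemma and independence give $\E e^{v\cdot\zeta}\le e^{\|v\|^2/8}$ for every $v$. Let $G$ be a standard Gaussian vector in the range of $\Pi$, independent of $\zeta$. Integrating in the two possible orders gives
\[
\E e^{\|\Pi\zeta\|^2}=\E e^{\sqrt2\,G\cdot\zeta}\le\E e^{\|G\|^2/4}=2^{\rank(\Pi)/2}\le e^d.
\]
Now apply Markov's inequality.
\end{proof}

The second lemma is deterministic, so it applies to responses and coefficients that depend on the data.

\begin{lemma}[Ridge Regression]\label{lem:ridge}
Let $\Phi\in\R^{n\times d}$ have rows of norm at most $1$, and let $\Pi$ be the orthogonal projection onto its column space. For $\lambda>0$ and $y\in\R^n$, put $M=\Phi^\top\Phi+\lambda I$ and $\wh w=M^{-1}\Phi^\top y$. Then for all $w,z\in\R^d$,
\[
|z\cdot(\wh w-w)|\le\|z\|_{M^{-1}}\Big(\sqrt\lambda\,\|w\|+\min\big\{1,\sqrt{n/\lambda}\big\}\,\|\Pi(y-\Phi w)\|\Big).
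\]
\end{lemma}
\begin{proof}
Since $\Phi^\top=\Phi^\top\Pi$,
\[
M^{1/2}(\wh w-w)=M^{-1/2}\Phi^\top\,\Pi(y-\Phi w)-\lambda M^{-1/2}w.
\]
The singular values of $M^{-1/2}\Phi^\top$ are $\sigma/\sqrt{\sigma^2+\lambda}\le\min\{1,\sqrt{n/\lambda}\}$, where $\sigma\le\sqrt n$ runs over the singular values of $\Phi$. Also $\|\lambda M^{-1/2}w\|\le\sqrt\lambda\|w\|$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
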